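\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\Mean}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\title{How Small Can the Penalty Be: Estimating the Order of a Markov Chain without an Upper Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Csisz\'ar and Shields proved that BIC recovers the order of a Markov chain with no prior bound on that order, and asked whether smaller penalties do so too. We find the minimal penalty. On $m$ symbols, a charge of $c\log\log n$ per parameter is strongly consistent if $c>(m-1)^{-2}$ and is not if $c<(m-1)^{-2}$. It even suffices to charge order $r$ a total of $cr\log\log n+Km^{r+1}$, with any $c>1$ and a universal $K$. Neither the threshold $1$ nor the growth rate $m^r$ can be lowered. The main tool is a finite-sample Wilks inequality. For every Markov chain with $d$ possible transitions, the log-likelihood ratio is $O\{d+\log(1/\delta)\}$ with probability $1-\delta$, whatever the trajectory length, initial state and mixing time.
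\end{abstract}

\section{Introduction}
To fit a model to sequential data, one must decide how much of the past it should remember. For a Markov chain on $m$ symbols, the classical approach is to maximize a penalized likelihood over the order $r$. A large penalty delays the detection of dependence, and a small one leads to overfitting. If an upper bound on the order is known, a penalty of order $\log\log n$ gives almost sure consistency \citep{finesso}. \citet{cs} showed that the BIC penalty, $\frac12\log n$ per parameter, needs no such bound. They left open whether a smaller penalty has the same property. This paper identifies how small it can be.

\subsection{Contributions and advances of our analysis}
First, we find the consistency threshold for penalties proportional to the number of parameters. It is $(m-1)^{-2}\log\log n$ per parameter for almost sure consistency. For consistency in probability, a sublinear charge per parameter works if and only if it diverges. All orders are searched.

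Second, we show that the dimension and the iterated logarithm can be paid for separately. The penalty $cr\log\log n+Km^{r+1}$ is strongly consistent for every $c>1$. We give a lower bound for each of its two terms. We do not optimize $K$, and we do not decide the cases exactly at the thresholds.

Third, we bound the log-likelihood ratio of an arbitrary finite Markov chain with $d$ transitions. At a fixed time it is $O\{d+\log(1/\delta)\}$, as for independent data. A bound valid at all times costs a single additive $(1+\eta)\log\log n$, regardless of the number of states. The chain may be nonstationary, periodic or reducible.

Lastly, the same inequality shows that $O[\{d+\log(1/\delta)\}/\varepsilon]$ steps suffice to learn any chain to accuracy $\varepsilon$ in R\'enyi divergence rate.

\subsection{Related work}
Iterated-logarithm penalties originate with \citet{hq} for autoregressions. The closest result to ours is due to \citet{vh}. He proves consistency for penalties $Cm^r\log\log n$ when the search is limited to $r\le\alpha\log n$, where $C$ and $\alpha$ depend on the source. The cutoff ensures that contexts occur with their typical frequencies, and a rule that works for all sources must take it to be $o(\log n)$. Such cutoffs can be essential. Minimum description length estimators are consistent with one \citep{csiszar}, and can fail without one \citep{cs}. For mixtures with independent observations, \citet{gvh} identify the $\log\log n$ rate without a prior bound.

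For multinomial data, likelihood ratio bounds free of $n$ were obtained by \citet{mardia} and \citet{agrawal}. In a Markov chain, the number of observations from each state depends on the observations themselves. The method of types handles this at a cost of order $d\log n$. Time-uniform inequalities \citep{gl,kk} reduce the cost to a $\log\log n$ term \emph{for each state}. That route appears sufficient to remove the cutoff for penalties $Cm^r\log\log n$ with $C$ large, although we have not seen this recorded. It does not give our additive penalty or our fixed-time bound.

Learning without mixing assumptions has been studied for next-state prediction by \citet{hjw}. A recent preprint \citep{agnostic} considers the R\'enyi divergence rate. It shows that, at fixed accuracy and confidence, the required trajectory length is linear in the number of parameters up to logarithmic factors. Our upper bound has no such factors.

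Two ingredients of our proofs are standard. One is the quantization used in two-part codes \citep{bc}. The other is the successive merging of components, familiar from spanning tree algorithms. The new step is the count in Lemma \ref{lem:count}.

\subsection{Organization of the paper}
Section \ref{sec:setup} defines the models. Section \ref{sec:lr} states the likelihood ratio inequality and explains its proof. Section \ref{sec:select} gives sufficient and necessary conditions on the penalty. Section \ref{sec:est} treats estimation of the transition probabilities. All proofs are in Appendix \ref{sec:proofs}.

\section{Model setup}\label{sec:setup}
Logarithms are natural unless a base is shown. The symbols $C,C_1,C_2,\dots$ denote universal constants.

\subsection{Markov chains and the likelihood ratio}
Consider a directed graph with $k$ vertices and $d$ edges. Loops and parallel edges are allowed. Every vertex has an outgoing edge, so $k\le d$. An edge $e$ goes from its tail $e^-$ to its head $e^+$. A \textit{kernel} $P=(P_e)$ assigns to each vertex a probability distribution on its outgoing edges.

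Fix an initial vertex $s$. For a finite path $\omega$ from $s$, let $F_e$ be the number of traversals of $e$, and let $N_i=\sum_{e^-=i}F_e$ be the number of departures from $i$. The path has probability $P(\omega)=\prod_eP_e^{F_e}$. The maximum likelihood estimator is $\widehat P_e=F_e/N_{e^-}$, defined arbitrarily where $N_{e^-}=0$. When $P(\omega)>0$, the log-likelihood ratio is
\begin{equation}\label{eq:G}
G(\omega)=\log\frac{\widehat P(\omega)}{P(\omega)}=\sum_e\varphi(F_e,N_{e^-}P_e),
\qquad \varphi(a,b)=a\log\frac ab-a+b\ge0,
\end{equation}
with $\varphi(0,b)=b$. Let $Z_0=s,Z_1,\dots$ be the vertices of the walk generated by $P$. We write $G_n$ for the value of $G$ on its first $n$ edges.

\subsection{High-order chains and penalized likelihood}
Let $X_1,X_2,\dots$ take values in an alphabet of size $m\ge2$, and write $X_i^j=(X_i,\dots,X_j)$. The maximized log-likelihood of order $r$ is
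$$\ell_n(r)=\max_Q\sum_{i=r+1}^n\log Q(X_i\mid X_{i-r}^{i-1}),$$
where $Q$ ranges over all transition rules. This model has $(m-1)m^r$ free parameters. Given a deterministic penalty, let $\widehat r_n$ be the smallest maximizer of
$$\ell_n(r)-\pen(n,r),\qquad 0\le r\le n.$$
Larger orders cannot improve the fit, since $\ell_n(r)=0$ for $r\ge n$.

The \textit{order} $r^*$ of a Markov source is the least $r$ for which it is an $r$-th order chain. A penalty is \textit{strongly consistent} if $\widehat r_n\to r^*$ almost surely for every stationary ergodic source of finite order on the alphabet. It is \textit{weakly consistent} if the convergence holds in probability for every such source.

\section{Bounding the likelihood ratio}\label{sec:lr}
\subsection{Counting the scales of a path}
A row of $P$ observed $N_i$ times is estimated to precision about $N_i^{-1/2}$. A union bound over alternative kernels therefore needs each $N_i$ up to a constant factor. Listing these scales separately gives about $(\log n)^k$ possibilities, which costs $k\log\log n$ in the final bound. We show that far fewer combinations are feasible.

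For a path ending at $y$, let $L_i=N_i+\mathbb I(i=y)$ be the number of visits to $i$. Its \textit{profile} consists of the set $E_0=\{e:F_e\ge1\}$ and the integers $v_i=\floor{\log_2L_i}$ at the visited vertices. Let $\Omega(y,j,x)$ be the set of paths from $s$ to $y$, of any length, with
$$P(\omega)>0,\qquad v_y=j,\qquad G(\omega)\le x.$$

\begin{lemma}\label{lem:count}
For every vertex $y$, integer $j\ge0$ and real $x\ge0$, the paths in $\Omega(y,j,x)$ have at most $C^d(1+x/d)^d$ distinct profiles.
\end{lemma}

To see why, note that a small value of $G$ ties the count of each used edge to the count of its tail. Also, a closed path enters any set of vertices as often as it leaves it. The heaviest edge leaving a set is thus comparable to the heaviest edge entering it. This links a scale inside the set to a scale outside it. If we always link the smallest remaining set, all the links can be described with $O(d)$ bits.

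Given the profile, we can quantize each row at the appropriate precision.

\begin{lemma}\label{lem:net}
For every $y,j,x$ as above, there is a set $\mathcal Q(y,j,x)$ of at most $C_1^d(1+x/d)^{2d}$ kernels with the following property. For every $\omega\in\Omega(y,j,x)$, some $Q$ in this set satisfies
$$\log\{Q(\omega)/P(\omega)\}\ge G(\omega)-6d.$$
\end{lemma}

\subsection{A mixing-free inequality}
\begin{thm}\label{thm:lr}
For every graph, kernel and initial vertex, and all $\eta\in(0,1]$ and $\delta\in(0,1)$, the following hold.

\noindent(i) For each $n\ge1$, with probability at least $1-\delta$,
$$G_n\le(1+\eta)\log(1/\delta)+Cd\log(2/\eta).$$
(ii) With probability at least $1-\delta$, simultaneously for all $n\ge3$,
$$G_n\le(1+\eta)\{\log\log n+\log(1/\delta)\}+Cd\log(2/\eta).$$
\end{thm}

A single vertex with $d$ loops produces independent observations. In that case Wilks' theorem shows that a term of order $d$ is needed. The law of the iterated logarithm shows that the coefficient of $\log\log n$ cannot be below one.

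The right-hand sides do not involve $P$, so both parts yield confidence regions for the kernel. They also apply to a finite Markov decision process under a stationary behavior policy, by taking states and state-action pairs as the vertices.

\section{Model selection}\label{sec:select}
\subsection{Sufficient penalties}
We first control overfitting at all orders at once. This requires neither stationarity nor ergodicity.

\begin{thm}\label{thm:orders}
For each $\eta\in(0,1]$ there is a constant $K_\eta$, depending only on $\eta$, with the following property. Let $X$ be a time-homogeneous Markov chain of order at most $r_0$, with any initial distribution. With probability at least $1-\delta$, for all $r>r_0$ and all $n\ge r_0+3$,
$$\ell_n(r)-\ell_n(r_0)\le(1+\eta)\{\log\log n+\log(1/\delta)\}+K_\eta m^{r+1}.$$
For each fixed $n>r_0$, the inequality without the term $\log\log n$ holds for all $r>r_0$ with probability at least $1-\delta$.
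\end{thm}

\begin{thm}\label{thm:suff}
(i) Let $\pen(n,r)=f(n)(m-1)m^r$ with $f(n)=o(n)$. This penalty is weakly consistent if $f(n)\to\infty$. It is strongly consistent if
$$\liminf_{n\to\infty}\frac{f(n)}{\log\log n}>\frac1{(m-1)^2}.$$
(ii) There is a universal constant $K^*$ such that, for all $c>1$ and $K\ge K^*$, the penalty
$$\pen(n,r)=cr\log\log n+Km^{r+1}$$
is strongly consistent.
\end{thm}

\subsection{Necessary penalties}
The next result applies to penalties of any form.

\begin{thm}\label{thm:nec}
(i) A strongly consistent penalty satisfies, for every $r\ge0$,
$$\limsup_{n\to\infty}\frac{\pen(n,r+1)-\pen(n,r)}{\log\log n}\ge1.$$
(ii) A weakly consistent penalty satisfies $\pen(n,r+1)-\pen(n,r)\to\infty$ as $n\to\infty$, for every $r\ge0$.

\noindent(iii) Let $n_r=\floor{m^r/4}$. A weakly consistent penalty satisfies, for all sufficiently large $r$,
$$\pen(n_r,r)-\pen(n_r,0)\ge(m^r\log m)/9.$$
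\end{thm}

For the penalty in Theorem \ref{thm:suff}(i), the increment from order $0$ to order $1$ is $f(n)(m-1)^2$. Strong consistency therefore fails if $\limsup f(n)/\log\log n<(m-1)^{-2}$, and weak consistency requires $f(n)\to\infty$. The penalty in Theorem \ref{thm:suff}(ii) is not strongly consistent for any $c<1$, whatever the value of $K$. It is not even weakly consistent if its second term is replaced by $o(m^r)$.

\section{Application to estimating the kernel}\label{sec:est}
For kernels $P$ and $Q$, let $B$ be the $k\times k$ matrix with entries $B_{ii'}=\sum_{e:i\to i'}\sqrt{P_eQ_e}$, and let $\rho(B)$ be its spectral radius. Define
$$D(P,Q)=-2\log\rho(B).$$
When $B$ is irreducible, this is the R\'enyi divergence rate of order $1/2$ between the two walks.

\begin{cor}\label{cor:est}
For every kernel $P$, initial vertex and $n\ge2k$, with probability at least $1-\delta$,
$$D(P,\widehat P)\le C\,\frac{d+\log(1/\delta)}n.$$
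\end{cor}

If an estimator that is positive on every edge is wanted, one can mix $\widehat P$ with the uniform kernel, giving the latter weight $1/n$. This raises $D$ by at most $-\log(1-1/n)$.

\appendix
\section{Technical proofs}\label{sec:proofs}
\subsection{Auxiliary facts}
We use three inequalities for $\varphi$:
\begin{align}
|\log(a/b)|&\le1+\varphi(a,b)&&(a\ge1,\ b>0),\label{eq:phi1}\\
(\sqrt a-\sqrt b)^2&\le\varphi(a,b)&&(a\ge0,\ b>0),\label{eq:phi2}\\
\varphi(a,b)&\le3(\sqrt b-\sqrt a)^2&&(0\le a\le b).\label{eq:phi3}
\end{align}
For \eqref{eq:phi1}, put $u=b/a$. Then $1+\varphi(a,b)\ge u-\log u\ge|\log u|$. For the other two, apply $1-1/w\le\log w\le w-1$ with $w=\sqrt{a/b}$. The lower bound gives \eqref{eq:phi2}. The upper bound gives $\varphi(a,b)\le(\sqrt b-\sqrt a)^2(1+2w)$, and hence \eqref{eq:phi3}. The case $a=0$ is immediate.

We also use the count
\begin{equation}\label{eq:lattice}
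\#\{z\in\mathbb Z^d:\|z\|_1\le R\}\le2^d\binom{\floor R+d}d\le\{6(1+R/d)\}^d.
\end{equation}

Finally, we need one result of \citet{npz}. For any Markov chain on $k$ states and any initial state, the first hitting time $\tau$ of a given state satisfies
\begin{equation}\label{eq:npz}
\prob(\tau=t)\le k/t,\qquad t\ge1.
\end{equation}
It is used only for Theorem \ref{thm:lr}(i), so strong consistency does not depend on it.

\subsection{Proof of Lemma \ref{lem:count}}
We describe the profile to a decoder who knows the graph, $P$, $s$, $y$ and $j$, and then count the descriptions. Step 1 gives the scale of each edge relative to its tail. Step 2 links the scales of different vertices. Step 3 counts the links.

\subsubsection*{Step 1}
Fix $\omega\in\Omega(y,j,x)$. First reveal $E_0$, which has at most $2^d$ possible values and determines the visited set $V_0$. For $e\in E_0$, put $w_e=\floor{\log_2F_e}$ and reveal the integer
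$$b_e=w_e-v_{e^-}-\floor{\log_2P_e}.$$
The tail $i$ of a used edge satisfies $N_i\le L_i\le2N_i$. Thus $b_e$ is within $2$ of $\log_2\{F_e/(N_iP_e)\}$. By \eqref{eq:G} and \eqref{eq:phi1},
$$\sum_{e\in E_0}|b_e|\le2d+\frac{d+x}{\log2}\le4(d+x).$$
By \eqref{eq:lattice}, the vector $(b_e)$ has at most $\{30(1+x/d)\}^d$ possible values. The decoder now knows $w_e-v_{e^-}$ for every $e\in E_0$.

Close the path with an artificial edge $e_*$ from $y$ to $s$, and set $F_{e_*}=1$ and $w_{e_*}=0$. The difference $w_{e_*}-v_y=-j$ is also known. From now on we work with the edges in $E_1=E_0\cup\{e_*\}$. The closed path visits all of $V_0$. Hence, for each nonempty proper subset $U$ of $V_0$, the total count of the edges leaving $U$ is positive and equals the total count of those entering it.

\subsubsection*{Step 2}
Define the \textit{volume} of $U\subseteq V_0$ as the sum of the in-degrees and out-degrees of its vertices in $E_1$. Each vertex has volume at least $2$, and the total volume is at most $2(d+1)\le4d$.

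We maintain a partition of $V_0$ such that the decoder knows $v_i-v_{i'}$ whenever $i$ and $i'$ lie in the same block. Start from singletons. While more than one block remains, take a block $U$ of smallest volume $\Delta$, breaking ties by a fixed rule. The decoder can identify this block.

Let $e$ be an edge of largest count leaving $U$, and let $f$ be an edge of largest count entering $U$. At most $\Delta$ edges cross in each direction. The equality of the two total counts gives
$$F_e\le\Delta F_f,\qquad F_f\le\Delta F_e.$$
Therefore $|w_e-w_f|\le1+\log_2\Delta\le\Delta$. Reveal the triple $(e,f,w_e-w_f)$, which has at most $3\Delta^3$ possible values. The decoder computes
$$v_{e^-}-v_{f^-}=(w_e-w_f)-(w_e-v_{e^-})+(w_f-v_{f^-}).$$
Since $e^-\in U$ and $f^-\notin U$, we can merge $U$ with the block containing $f^-$.

After at most $d$ merges, a single block remains. The value $v_y=j$ then determines the whole profile.

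\subsubsection*{Step 3}
Let $\Delta_1,\Delta_2,\dots$ be the volumes selected in one run of Step 2, and fix an integer $a\ge0$. At the first merge with $\Delta_t\ge2^a$, every block has volume at least $2^a$. At most $4d2^{-a}$ blocks remain at that point, so at most this many merges have $\Delta_t\ge2^a$. It follows that
$$\sum_t\log_2\Delta_t\le\sum_{a\ge0}\#\{t:\Delta_t\ge2^a\}\le8d,
\qquad\text{and so}\qquad\prod_t3\Delta_t^3\le(3\cdot2^{24})^d.$$

Fix the information revealed in Step 1, and guess each successive triple uniformly among its possible values. Every complete description is guessed with probability at least $(3\cdot2^{24})^{-d}$. These events are disjoint, so there are at most $(3\cdot2^{24})^d$ complete descriptions. Multiplying by the counts in Step 1 proves the lemma.

\subsection{Proof of Lemma \ref{lem:net}}
Fix $\omega\in\Omega(y,j,x)$. For each vertex $i$ with $N_i\ge1$ and each edge $e$ with tail $i$, define
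$$z_e=\Big\lceil2^{v_i/2}\big(\widehat P_e^{1/2}-P_e^{1/2}\big)\Big\rceil,\qquad
q_e=\big(P_e^{1/2}+2^{-v_i/2}z_e\big)^2.$$
Then $0\le q_e^{1/2}-\widehat P_e^{1/2}\le2^{-v_i/2}$. Put $T_i=\sum_{e^-=i}q_e\ge1$ and $Q_e=q_e/T_i$. At all other vertices, let $Q$ agree with $P$.

Using $\log T_i\le T_i-1$ and then \eqref{eq:phi3}, we obtain
$$\sum_{e^-=i}\widehat P_e\log\frac{\widehat P_e}{Q_e}\le\sum_{e^-=i}\varphi(\widehat P_e,q_e)\le3\cdot2^{-v_i}\,\#\{e:e^-=i\}.$$
Multiply by $N_i\le2^{v_i+1}$ and sum over $i$. This gives $\log\{\widehat P(\omega)/Q(\omega)\}\le6d$, which is the required inequality.

It remains to count the kernels produced in this way. Each is determined by the profile and the vector $z$. When $N_i\ge1$ we have $2^{v_i}\le2N_i$, so \eqref{eq:G} and \eqref{eq:phi2} imply
$$\sum_{e:N_{e^-}\ge1}2^{v_{e^-}}\big(\widehat P_e^{1/2}-P_e^{1/2}\big)^2\le2x.$$
By the Cauchy--Schwarz inequality, $\|z\|_1\le d+\sqrt{2dx}\le2d+x$. By \eqref{eq:lattice}, there are at most $\{18(1+x/d)\}^d$ such vectors. Lemma \ref{lem:count} now gives the stated cardinality.

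\subsection{Proof of Theorem \ref{thm:lr}}
Step 1 bounds $G_n$ over all times at which the current vertex and its scale take given values. Step 2 sums over these values and proves (ii). Step 3 shows that few scales are likely at a fixed time, which proves (i).

\subsubsection*{Step 1}
Let $L_y(n)$ be the number of visits to $y$ at times $0,\dots,n$. We claim that, for $0<\theta\le1/2$ and $x\ge0$,
\begin{equation}\label{eq:window}
\prob\big\{\exists n:\ Z_n=y,\ \floor{\log_2L_y(n)}=j,\ G_n\ge x\big\}\le(C_2/\theta)^{2d}\exp\{-(1-\theta)x\}.
\end{equation}
For a fixed kernel $Q$, the likelihood ratio of $Q$ to $P$ along the walk is a nonnegative supermartingale with initial value one. By Ville's inequality, the probability that it ever reaches $\exp(u)$ is at most $\exp(-u)$.

Suppose the event in \eqref{eq:window} occurs at time $n$, and let $a\ge0$ be the integer with $G_n\in[x+a,x+a+1)$. By Lemma \ref{lem:net}, some $Q\in\mathcal Q(y,j,x+a+1)$ has likelihood ratio at least $\exp(x+a-6d)$ at that time. Since $1+u\le(2/\theta)\exp(\theta u/2)$ for $u\ge0$, we have
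$$|\mathcal Q(y,j,x+a+1)|\le C_1^d(2/\theta)^{2d}\exp\{\theta(x+a+1)\}.$$
A union bound over $Q$ and $a$ shows that the probability in \eqref{eq:window} is at most
$$C_1^d(2/\theta)^{2d}\exp(6d+\theta)\sum_{a\ge0}\exp\{-(1-\theta)(x+a)\}.$$
Summing the geometric series proves the claim.

\subsubsection*{Step 2}
Take $\theta=\eta/3$, and apply \eqref{eq:window} with
$$x=x_j=\frac{\log(1/\delta)+(1+\theta)\log(j+2)+\log(k/\theta)+2d\log(C_2/\theta)}{1-\theta}.$$
The sum of the resulting probabilities over $y$ and $j$ is at most $\delta\theta\sum_{j\ge0}(j+2)^{-1-\theta}\le\delta$. At time $n\ge3$, the scale of the current vertex satisfies $j\le\log_2(n+1)$, and hence $\log(j+2)\le\log\log n+2$. Part (ii) follows, because $(1+\theta)/(1-\theta)\le1+\eta$ and $k\le d$.

\subsubsection*{Step 3}
Fix $n$ and $y$. The visits to $y$ occur at times $\tau,\tau+\zeta_1,\tau+\zeta_1+\zeta_2,\dots$, where $\tau$ is the hitting time. The return times $\zeta_a$ can be taken i.i.d.\ and independent of $\tau$. Infinite values are allowed. Put
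$$\bar\zeta_a=\min(\zeta_a,n+1),\qquad\lambda_y=\frac{n+1}{\Mean\bar\zeta_1}.$$

For the upper tail, let $\sigma$ be the first index with $\bar\zeta_1+\dots+\bar\zeta_\sigma>n$. Then $L_y(n)\le\sigma\le n+1$, and this sum is at most $2n+1$. Wald's identity gives $\Mean L_y(n)\le2\lambda_y$.

For the lower tail, fix an integer $l\ge1$ and let $\Sigma=\zeta_1+\dots+\zeta_l$. The event $1\le L_y(n)\le l$ is the event $n-\Sigma<\tau\le n$. Given $\Sigma$, its probability is at most $2k\min(\Sigma,n+1)/n$. Indeed, this follows from \eqref{eq:npz} when $\Sigma\le n/2$, and the bound is at least one otherwise. Since $\min(\Sigma,n+1)\le\sum_{a\le l}\bar\zeta_a$, we obtain
$$\prob\{1\le L_y(n)\le l\}\le4kl/\lambda_y.$$
Combining this with Markov's inequality for the upper tail gives, for $x\ge0$,
$$\prob\big[Z_n=y,\ |\log\{L_y(n)/\lambda_y\}|>x\big]\le(4k+2)\exp(-x).$$

The values of $L_y(n)$ not covered by this event have at most $3x+2$ different scales $j$. Apply \eqref{eq:window} to each of them and sum over $y$. As $3x+2\le(3/\theta)\exp(\theta x)$, we find
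$$\prob(G_n\ge x)\le(C_3/\theta)^{3d}\exp\{-(1-2\theta)x\}.$$
Taking $\theta=\eta/4$ and solving for $x$ proves part (i).

\subsection{Proof of Theorem \ref{thm:orders}}
Condition on $X_1^{r_0}$ and fix $r>r_0$. Form a graph whose vertices are the words of length between $r_0$ and $r$. For each word $w$ and symbol $a$, draw an edge from $w$ to $wa$, dropping the first symbol of $wa$ if its length exceeds $r$. Give this edge the true probability of $a$ after the last $r_0$ symbols of $w$. The graph has $d\le2m^{r+1}$ edges.

The sequence $X_1^n$ determines a walk of $n-r_0$ steps from the vertex $X_1^{r_0}$. A word shorter than $r$ is visited at most once, so it contributes zero to the maximized log-likelihood of the walk. That maximum therefore equals $\ell_n(r)$, including when $r\ge n$. The true log-likelihood of the walk is at most $\ell_n(r_0)$. Consequently,
$$\ell_n(r)-\ell_n(r_0)\le G_{n-r_0}.$$
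Apply the appropriate part of Theorem \ref{thm:lr} with failure probability $\delta2^{-r}$, and take a union bound over $r$. The additional term $(1+\eta)r\log2$ is at most $m^{r+1}$. Both assertions follow with $K_\eta=2C\log(2/\eta)+1$.

\subsection{Proof of Theorem \ref{thm:suff}}
We exclude underestimation in Part 1 and overestimation in Part 2.

\subsubsection*{Part 1}
For fixed $r$, the ergodic theorem gives $\ell_n(r)/n\to-H(X_{r+1}\mid X_1^r)$ almost surely. If $r<r^*$, this conditional entropy is strictly larger than the one at $r^*$. Otherwise, the next symbol would be conditionally independent of the earlier past given the last $r$ symbols, contradicting the minimality of $r^*$. Both penalties are $o(n)$ at each fixed order. Hence $\widehat r_n\ge r^*$ for all large $n$, almost surely.

\subsubsection*{Part 2}
Letting $\delta\to0$ in Theorem \ref{thm:orders} shows that, for each $\eta\in(0,1]$, there is an almost surely finite $U_\eta$ such that
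\begin{equation}\label{eq:as}
\ell_n(r)-\ell_n(r^*)\le(1+\eta)\log\log n+K_\eta m^{r+1}+U_\eta
\end{equation}
for all $r>r^*$ and $n\ge r^*+3$.

For the penalty in (i) and $r>r^*$,
\begin{equation}\label{eq:gap}
\pen(n,r)-\pen(n,r^*)\ge f(n)(m-1)^2m^{r-1}.
\end{equation}
Under the condition for strong consistency, choose $\eta\in(0,1]$ such that $f(n)(m-1)^2\ge(1+3\eta)\log\log n$ for large $n$. The right-hand side of \eqref{eq:gap} is then at least
$$(1+2\eta)\log\log n+\eta m^{r-1}\log\log n.$$
For large $n$, this exceeds the bound in \eqref{eq:as} simultaneously for all $r>r^*$.

If we only have $f(n)\to\infty$, fix $\delta$. For large $n$, the right-hand side of \eqref{eq:gap} exceeds $2\log(1/\delta)+K_1m^{r+1}$ for all $r>r^*$. The fixed-time assertion of Theorem \ref{thm:orders} gives $\limsup_n\prob(\widehat r_n>r^*)\le\delta$. Since $\delta$ is arbitrary, (i) is proved.

For (ii), take $K^*=2K_1$. The single order $r=r^*+1$ is eventually excluded by \eqref{eq:as} with any $\eta<c-1$, since its last two terms do not depend on $n$. For $r\ge r^*+2$,
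$$\pen(n,r)-\pen(n,r^*)\ge2c\log\log n+K_1m^{r+1}.$$
For large $n$, this exceeds the bound in \eqref{eq:as} with $\eta=1$, simultaneously for all such $r$. This proves (ii).

\subsection{Proof of Theorem \ref{thm:nec}}
Part 1 proves (i) and (ii), and Part 2 proves (iii).

\subsubsection*{Part 1}
We bound the likelihood gain from below using a product of a forward residual and a backward residual. Such products were used by \citet{shi} to test the Markov property. As in their statistic, the two centering errors enter only through their product.

Take a stationary chain of order exactly $r$ with positive transition probabilities. Fix a word $w$ of length $r$, which is empty if $r=0$, and let $\pi>0$ be its stationary probability. Define
$$J_n=\{i:r+2\le i\le n,\ X_{i-r}^{i-1}=w\},\qquad N=|J_n|.$$
Let $\widehat p$ be the empirical distribution of $(X_{i-r-1},X_i)$ over $i\in J_n$, and let $\widehat I$ be its mutual information. Dropping the term $i=r+1$ from $\ell_n(r)$ can only increase the maximum. The remaining likelihood difference is a sum of nonnegative terms, one for each context. Keeping the term for $w$ gives
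$$\ell_n(r+1)-\ell_n(r)\ge N\widehat I.$$

Given $X_{i-r}^{i-1}=w$, the variables $X_{i-r-1}$ and $X_i$ are independent and have full support. Choose functions $h$ and $g$ so that $h(X_{i-r-1})$ and $g(X_i)$ have conditional mean zero and variance one. Let $\bar h$ and $\bar g$ be their averages over $J_n$, and put
$$S_n=\sum_{i\in J_n}h(X_{i-r-1})g(X_i).$$
By the ergodic theorem, almost surely, $N/n\to\pi$, $\bar h\to0$, and $\widehat p$ converges to a positive product distribution. Expanding $\varphi$ to second order and applying the Cauchy--Schwarz inequality, we obtain almost surely
\begin{equation}\label{eq:lower}
N\widehat I=\{1+o(1)\}\frac N2\sum_{a,b}\frac{(\widehat p_{ab}-\widehat p_{a\cdot}\widehat p_{\cdot b})^2}{\widehat p_{a\cdot}\widehat p_{\cdot b}}
\ge\{1+o(1)\}\frac{(S_n-N\bar g\bar h)^2}{2\pi n}.
\end{equation}

Both $S_n$ and $N\bar g$ are martingales with bounded, stationary and ergodic increments of variance $\pi$. Any such martingale $M_n$ satisfies
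$$\limsup_n\frac{M_n^2}{2\pi n\log\log n}=1$$
almost surely \citep{stout}, and $M_n/\sqrt{\pi n}$ is asymptotically standard normal \citep{bill}.

The first fact gives $N\bar g\bar h=o(\sqrt{n\log\log n})$ almost surely. Together with \eqref{eq:lower}, it yields
$$\limsup_n\frac{\ell_n(r+1)-\ell_n(r)}{\log\log n}\ge1\quad\text{almost surely}.$$
If the condition in (i) fails, order $r+1$ is thus preferred to order $r$ infinitely often.

The second fact gives $N\bar g\bar h=o_p(\sqrt n)$, so the right-hand side of \eqref{eq:lower} converges in distribution to $\chi_1^2/2$. If the penalty increment is bounded above along a subsequence, then $\prob(\widehat r_n\ne r)$ stays bounded away from zero along it. This proves (ii).

\subsubsection*{Part 2}
Let the symbols be independent and uniform, so that $r^*=0$, and take $n=n_r$. Two windows of length $r$ at different positions agree with probability $m^{-r}$. This holds even if they overlap, since each new symbol of the later window must match an earlier symbol.

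Let $R$ be the number of positions $i\in\{r+1,\dots,n\}$ whose context $X_{i-r}^{i-1}$ also occurs at another such position. Then $\Mean R\le n^2m^{-r}\le n/4$, so $R\le n/2$ with probability at least $1/2$. Assign probability one to the observed successor of each context that occurs once, and use the uniform distribution after all other contexts. This shows that $\ell_n(r)\ge-R\log m$.

Since $\ell_n(0)=-n\log m+o_p(n)$, it follows that, with probability at least $1/2-o(1)$ as $r\to\infty$,
$$\ell_{n_r}(r)-\ell_{n_r}(0)\ge\{1/8-o(1)\}\,m^r\log m.$$
If the condition in (iii) fails for infinitely many $r$, then $\limsup_n\prob(\widehat r_n\ne0)\ge1/2$. This contradicts weak consistency and completes the proof.

\end{document}
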